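\documentclass[reqno]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\mon}{\mathrm{mon}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Rad}{Rad}

\title[Sharp limits of transport certificates]{Sharp Limits of Transport Certificates for Identifiable Models: Interaction Order, Edge Covers and Monotonicity}
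\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
\noindent\textbf{Theorem.}
Let two laws on $[0,1]^d$ lie at Wasserstein distance $\rho$.
Some additive predictor of certified sensitivity one changes its hinge risk by at least $c\rho^{(d+1)/2}$.
For suitable laws, no such predictor changes its risk by more than $C\rho^{(d+1)/2}$ under any $1$-Lipschitz loss.

This determines how far the additive certificate of Gokavarapu, Gadde, Rajasekhar and Bhargava, which charges $\rho$, can be improved.
We find the exponent for every interaction structure and every integer order of smoothness of the loss, with bounds that match up to constants.
The hinge exponent depends only on the largest interaction.
The logistic exponent solves an edge-cover problem.
Monotonicity raises the hinge exponent by exactly $1/2$.
On $n$-point samples the worst overestimate is $n^{(1-1/\tau)/2}$, up to one logarithm, where $\tau$ is the fractional edge-cover number.
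\end{abstract}

\maketitle

\section{Introduction}

\begin{proposition}[The least admissible radius]\label{prop:target}
Let $\cF$ be a class of $1$-Lipschitz predictors on $[0,1]^d$, and let $\ell\colon\R\to\R$ be a $1$-Lipschitz loss.
Write $\risk_P(f)=\int\ell(f)\,dP$. Then
\[
D_\ell(P,Q)\ :=\ \sup_{f\in\cF}\,|\risk_Q(f)-\risk_P(f)|\ \le\ W_1(P,Q).
\]
\end{proposition}

This is the easy half of Kantorovich--Rubinstein duality.
Gokavarapu, Gadde, Rajasekhar and Bhargava use it to certify identifiable additive models $f=b+\sum_jg_j(x_j)$ \cite[Theorem 5.12]{GGRB}.
Their bound is
\begin{equation}\label{eq:source}
\risk_Q(f)\ \le\ \risk_P(f)+\rho\,\Lip(\ell)\sum_j\Lip(g_j),\qquad \rho\ge W_1(P,Q).
\end{equation}
Structure enters the sensitivity in \eqref{eq:source}, but it does not enter the radius.
For a given shift, the least valid radius is the supremum of $D_\ell$ over $1$-Lipschitz losses.
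We determine how much smaller than $W_1$ it can be.

Discrepancies adapted to a model class are standard in domain adaptation \cite{BD}.
Their sharp comparison with $W_1$ has been studied for linear predictors, where one obtains the max-sliced distance.
Bobkov and G\"otze proved that this distance is at least $cW_1^{(d+2)/2}$ on a bounded set \cite{BG}.
The best exponents for sliced and max-sliced distances were settled in \cite{CFMW,NWS}.
These are the closest earlier results.
Nonlinear slices were proposed in \cite{Kol}.

Linear predictors are additive, so \cite{BG} bounds the additive exponent by $(d+2)/2$.
Comparing a law with its empirical measure, as in \cite{Arora}, bounds it below by $d/2$.
Neither bound is sharp.

\medskip
\noindent\textbf{The spine.}
\emph{Shift detection as a problem about multilinear forms.}
A nonlinear loss turns sums of components into products of components.
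Products detect every array of masses, by the mixed-norm argument of Littlewood and of Bohnenblust and Hille \cite{Lit,BH}.
Random signs defeat products, as in the Kahane--Salem--Zygmund inequality \cite{Kahane}.
The role of fractional covers in such inequalities is due to Blei and to Blei and Schmerl \cite{Blei,BS}.
We borrow these three ideas.
Our contribution is the resulting transport comparisons, with their exact dependence on the loss and on monotonicity.

\subsection{Three questions as one problem}

\noindent\textbf{Question 1: broader identifiable classes.}
The conclusion of \cite{GGRB} asks for classes beyond additive models.
Models with prescribed interactions are natural candidates, since Hoeffding's decomposition identifies them under a product law \cite{Hoeffding}.
How do the interactions and the loss affect the least radius?

\noindent\textbf{Question 2: monotonicity.}
In \cite{GGRB}, monotone components simplify verification but leave \eqref{eq:source} unchanged.
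Can they also reduce the radius?

\noindent\textbf{Question 3: samples.}
The radius in \cite[Example 7.1]{GGRB} is computed between empirical measures.
By what factor can it exceed the least radius on $n$ points?

\subsection{Assumptions and structural parameters}

Let $d\ge2$, and give $\cX=[0,1]^d$ the maximum norm.
Another norm changes only constants.

\begin{assumption}[(A1) shift within a label]
We fix one label. The laws $P,Q$ are those of the covariate within that label, and $\ell$ is the loss for that label.
\end{assumption}

With several labels of unchanged frequencies, the certificate is averaged over labels.
Section~\ref{sec:failure} explains why a restriction on the labels is needed.

\begin{assumption}[(A2) interaction structure]
$H$ is a family of nonempty proper subsets of $[d]$ whose union is $[d]$. The predictor class is
\[
\cF=\Bigl\{b+\sum_{e\in H}g_e(x_e):\ b\in\R,\ g_e\colon\R^e\to\R,\ \sum_{e\in H}\Lip(g_e)\le1\Bigr\}.
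\]
The subclass $\cF^\mon$ consists of those $f$ that, for each $j$, are nondecreasing in $x_j$ throughout or nonincreasing in $x_j$ throughout.
\end{assumption}

Additive models correspond to $H=\{\{1\},\dots,\{d\}\}$.
Let $\cL_m$ be the set of losses whose weak derivatives of orders $1,\dots,m$ are bounded by $1$.
Put $D_m=\sup_{\ell\in\cL_m}D_\ell$.
The hinge loss is $\sigma(u)=\max\{u,0\}$; its usual offset is absorbed by $b$.
We write $D^\mon_\ell$ when $\cF^\mon$ replaces $\cF$.

A \emph{cover} is a subfamily $\cE\subseteq H$ with union $[d]$.
Every cover has at least two members.
Put $r(\cE)=\max_{e\in\cE}|e|$ and $r=r(H)$. Define
\[
s_\infty=\min_{\cE\text{ a cover}}\Bigl\{|\cE|+\frac{d-r(\cE)}2\Bigr\},
\qquad
s_m=\min\Bigl\{m+\frac{d-r}2,\ s_\infty\Bigr\}.
\]
The \emph{fractional edge-cover number} is
\[
\tau=\min\Bigl\{\sum_{e\in H}w_e:\ w_e\ge0,\ \sum_{e\ni j}w_e\ge1\text{ for all }j\Bigr\}.
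\]
Positive constants $c,C$ depend only on $d$, $H$, $m$ and any fixed loss.

\begin{definition}[Exponent of a radius]\label{def:exp}
A discrepancy $D$ \emph{has exponent} $s$ if both statements below hold.
\begin{enumerate}
\item[(a)] $D(P,Q)\ge c\,W_1(P,Q)^s$ for all laws $P,Q$ on $\cX$.
\item[(b)] Let $U$ be uniform on $\cX$. For each $0<\rho\le1/(8d+8)$, some law $Q$ with density in $[\frac12,\frac32]$ satisfies $W_1(U,Q)=\rho$ and $D(U,Q)\le C\rho^s$.
\end{enumerate}
\end{definition}

\subsection{Main contributions}

\begin{theorem}[Exact exponents for all interaction structures]\label{thm:main}
Under \textup{(A1)--(A2)}:
\begin{enumerate}
\item[(i)] $D_m$ has exponent $s_m$ for every integer $m\ge1$.
\item[(ii)] $D_\sigma$ has exponent $s_1=1+(d-r)/2$.
\item[(iii)] If $\ell$ is smooth and not affine, and each derivative of positive order is bounded, then $D_\ell$ has exponent $s_\infty$. This includes the logistic loss.
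\end{enumerate}
\end{theorem}

For additive models the hinge exponent is $(d+1)/2$ and the logistic exponent is $(3d-1)/2$.
By duality, the theorem also gives sharp rates for Kolmogorov superpositions under a Lipschitz budget (Corollary~\ref{cor:approx}).

\begin{theorem}[Monotonicity adds one half]\label{thm:mon}
$D_\sigma^\mon$ has exponent $s_1+\frac12$.
Moreover, $D^\mon_\ell\le3D^\mon_\sigma$ for every convex $1$-Lipschitz loss $\ell$.
\end{theorem}

\begin{theorem}[The overestimate on $n$ points]\label{thm:sample}
Put $\gamma=\frac12(1-1/\tau)$, and write $W=W_1(P,Q)$.
\begin{enumerate}
\item[(i)] If $P$ has at most $n$ support points and $Q\ne P$ is arbitrary, then $W\le Cn^\gamma\log(2/W)\,D_\sigma(P,Q)$.
\item[(ii)] If $P,Q$ are empirical measures of $n$ points each, then $W\le Cn^\gamma\log(2n)\,D_\sigma(P,Q)$.
\item[(iii)] For every $n$, two distinct such empirical measures satisfy $W\ge cn^\gamma D_1(P,Q)$.
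\end{enumerate}
\end{theorem}

\subsection{A tempting inference}
A translation along a coordinate axis gives $D_\sigma=W_1$.
One might conclude that \eqref{eq:source} leaves no room for improvement.
That conclusion is correct only when nothing but $\rho$ is known about the shift.
For a particular shift, \eqref{eq:source} can be too large by a factor of order $\rho^{-(d-1)/2}$ for all additive predictors and all Lipschitz losses at once.
No larger factor is possible.

\subsection{Plan}
Section~\ref{sec:prelim} builds the tests and the extremal shifts.
Sections~\ref{sec:I}, \ref{sec:II} and \ref{sec:III} prove the three theorems.
Section~\ref{sec:failure} examines the assumptions.
Section~\ref{sec:ex} contains examples.

\section{Preliminaries}\label{sec:prelim}

\subsection{The scales of a shift}

Write $\mu=Q-P$.
For $\delta\in\{1,\frac12,\frac14,\dots\}$ and $i\in\{0,\dots,1/\delta\}^d$, define
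\[
\phi_i(x)=\prod_{j=1}^d\sigma\bigl(1-|x_j/\delta-i_j|\bigr),\qquad
a_i=\int\phi_i\,d\mu,\qquad A(\delta)=\sum_i|a_i|.
\]
The functions $\phi_i$ form a partition of unity on $\cX$.
Sums over scales are always dyadic.

\begin{lemma}[Reduction to single scales]\label{lem:scales}
Let $\delta_0\le\delta_1\le1$ be dyadic. If $\Lip(u)\le1$ and $|u|\le\delta_1$ on $\cX$, then
\begin{equation}\label{eq:scales}
\int u\,d\mu\ \le\ 2\delta_0+2\sum_{\delta_0\le\delta\le\delta_1}\delta A(\delta).
\end{equation}
Consequently, $D\ge cW_1^s$ follows from the bound
\begin{equation}\label{eq:criterion}
\sum_{\delta_0\le\delta\le1}\delta A(\delta)\le C(\delta_0^{1-s}D+\delta_0)\qquad\text{for every dyadic }\delta_0\le1.
\end{equation}
If $s>1$, the bound $A(\delta)\le C\delta^{-s}D$ for all $\delta$ is sufficient.
\end{lemma}

\begin{proof}
The interpolant $I_\delta u=\sum_iu(\delta i)\phi_i$ is within $\delta$ of $u$.
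The function $I_{2\delta}u$ is multilinear on each cell of side $\delta$. Hence
\[
I_\delta u-I_{2\delta}u=\sum_i(u-I_{2\delta}u)(\delta i)\,\phi_i,
\]
and these coefficients are bounded by $2\delta$.
The coefficients of $I_{\delta_1}u$ are bounded by $\delta_1$.
Telescoping proves \eqref{eq:scales}.

Now take $\delta_1=1$ and an optimal Kantorovich potential with $u(0)=0$.
Then \eqref{eq:criterion} gives $W_1\le C\delta_0+C\delta_0^{1-s}D$.
Choose $\delta_0$ comparable to a small constant times $W_1$.
The last assertion is a geometric sum.
\end{proof}

\subsection{Product tests}

For $e\in H$, an \emph{$e$-fiber} is a set of indices on which $i_e$ is fixed.
For a real array $z$, put
\[
\|z\|_e=\sum_{i_e}\Bigl(\sum_{i_{[d]\setminus e}}z_i^2\Bigr)^{1/2}.
\]
Cauchy--Schwarz on each fiber gives
\begin{equation}\label{eq:CS}
A(\delta)\le C\delta^{-(d-|e|)/2}\|a\|_e.
\end{equation}

\begin{lemma}[The mixed-norm inequality, after \cite{Lit,BH}]\label{lem:signs}
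There are signs of the form $\varepsilon(i)=\varepsilon_e(i_e)\prod_{j\notin e}\varepsilon_j(i_j)$ such that $\sum_i\varepsilon(i)z_i\ge3^{-d/2}\|z\|_e$.
\end{lemma}

\begin{proof}
Choose the signs $\varepsilon_j(i_j)$ independently and uniformly.
On one fiber, let $Z=\sum z_i\prod_{j\notin e}\varepsilon_j(i_j)$.
Then $\E Z^2=\sum z_i^2$.
The inequalities of Khintchine and Minkowski, applied one coordinate at a time, give $\|Z\|_4\le3^{d/4}\|Z\|_2$.
By H\"older's inequality, $\E|Z|\ge3^{-d/2}\|Z\|_2$.
Sum over fibers and fix an outcome at least as large as the mean.
Let $\varepsilon_e(i_e)$ be the sign of $Z$.
\end{proof}

The function $\sum_i\varepsilon(i)\phi_i$ is a product of one function of $x_e$ and one function of each remaining coordinate.
Each factor is bounded by $1$ and has partial derivatives bounded by $2/\delta$.
We extract products by the polarization identity
\begin{equation}\label{eq:polar}
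\sum_{\eta\in\{\pm1\}^p}\eta_1\cdots\eta_p\Bigl(t+\sum_{l=1}^p\eta_lh_l\Bigr)^p=2^pp!\,h_1\cdots h_p\qquad(t\in\R).
\end{equation}

\begin{lemma}[Powers of predictors]\label{lem:powers}
Let $e$ belong to a cover $\cE$ with $p$ members.
There is a function $v$ with $|v|\le1$ and $\delta v\in\cF$ such that
\[
\|a\|_e\le C\Bigl|\int v^p\,d\mu\Bigr|.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:signs} to $a$.
Assign each $j\notin e$ to a member of $\cE$ that contains it, and group the factors accordingly.
This gives $\sum_i\varepsilon(i)\phi_i=h_1\cdots h_p$, where an empty group contributes the factor $1$.
Each $h_l$ depends only on the coordinates in the $l$-th member of $\cE$.
Also $|h_l|\le1$ and $\Lip(h_l)\le2d/\delta$.
By \eqref{eq:polar}, one of the functions $v=(2dp)^{-1}\sum_l\eta_lh_l$ has the required properties.
\end{proof}

Fix a smooth function $\Psi_p$ that equals $t^p$ for $|t|\le d+1$ and vanishes for $|t|\ge d+2$.
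Since $\Psi_p(t)=\int\Psi_p''(b)\sigma(t-b)\,db$ and $\sigma$ is positively homogeneous,
\begin{equation}\label{eq:hinge}
\Bigl|\int\Psi_p(v)\,d\mu\Bigr|\le C\lambda^{-1}D_\sigma\qquad\text{if }\lambda>0\text{ and }\lambda v\in\cF.
\end{equation}
The same holds with $\cF^\mon$ and $D_\sigma^\mon$.

\subsection{Checkerboard shifts and complexity control}

Fix integers $k_1,\dots,k_d\ge1$ and put $\delta=1/(2\max_jk_j)$.
Here $\delta$ need not be dyadic. Let
\[
N=\prod_jk_j,\qquad M=\max_{e\in H}\prod_{j\in e}k_j.
\]
The grid $\Gamma$ consists of the points $\delta(2i+\omega)$, with $i\in\prod_j\{0,\dots,k_j-1\}$ and $\omega\in\{0,1\}^d$.
We call $i$ a \emph{block}.
The grid is \emph{cubic} if all $k_j$ equal one integer $k$.

Given $\xi\in\{\pm1\}^N$, attach the sign $\xi_i(-1)^{d-|\omega|}$ to the point $\delta(2i+\omega)$.
Let $Q_\xi$ and $P_\xi$ be uniform on the positive and the negative points, respectively.
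Distinct points are at least $\delta$ apart, and flipping $\omega_1$ matches the two signs. Therefore
\begin{equation}\label{eq:board}
W_1(P_\xi,Q_\xi)=\delta,\qquad
\int u\,d(Q_\xi-P_\xi)=\frac{\langle\xi,Tu\rangle}{2^{d-1}N},
\end{equation}
where $T$ is the mixed difference
\[
(Tu)_i=\sum_{\omega\in\{0,1\}^d}(-1)^{d-|\omega|}u\bigl(\delta(2i+\omega)\bigr).
\]
It annihilates every function that omits a coordinate.
In particular, $Tf=0$ for $f\in\cF$.

\begin{lemma}[From grids to densities]\label{lem:density}
Let $D$ be any of the discrepancies in Theorems~\ref{thm:main} and~\ref{thm:mon}.
Suppose that every cubic grid admits $\xi$ with $D(P_\xi,Q_\xi)\le C\delta^s$.
Then Definition~\ref{def:exp}\textup{(b)} holds.
\end{lemma}

\begin{proof}
Choose $k$ so that $(4d+4)\rho\le\delta\le(8d+8)\rho$.
Average $Q_\xi-P_\xi$ over translations by $[0,\delta)^d$.
The result has density $2\psi$, where $\psi=\pm1$ is constant on each cell of side $\delta$.
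Both predictor classes are translation invariant, so averaging does not increase $D$.

Multiply $\psi$ by the distance to the cell boundaries.
This gives a $1$-Lipschitz function whose integral against $\psi$ is $\delta/(2d+2)$.
Thus $Q=(1+\lambda\psi)\,dx$ satisfies $W_1(U,Q)=\lambda w$, where $w\ge\delta/(2d+2)$ does not depend on $\lambda$.
Take $\lambda=\rho/w\le\frac12$.
\end{proof}

For $V\subset\R^N$, put $\Rad(V)=\E\sup_{v\in V}|\langle\xi,v\rangle|$, with $\xi$ uniform.
Let $\cN(V,t)$ be the covering number in the maximum norm. We call its logarithm the \emph{entropy}.
Suppose that $V\subset[-B,B]^N$ and that each vector in $V$ has at most $N_0$ nonzero entries.
Then $\|v-v'\|_2\le\sqrt{2N_0}\,\|v-v'\|_\infty$ on $V$.
Dudley's inequality \cite[Section 8.1]{Ver} gives
\begin{equation}\label{eq:dudley}
\Rad(V)\le C\sqrt{N_0}\int_0^B\sqrt{1+\log\cN(V,t)}\,dt.
\end{equation}

\begin{lemma}[Complexity of composed predictors]\label{lem:entropy}
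Let $\cG=\{\Phi\circ f-\Phi(f(0)):\Phi\in\cL_1,\ f\in\cF\}$. For $0<t\le1$,
\begin{equation}\label{eq:entropy}
\log\cN(\cG|_\Gamma,t\delta)\le CM/t,\qquad \log\cN(\cG|_\cX,t)\le Ct^{-r}.
\end{equation}
If $V\subseteq T\cG$ and each vector in $V$ has at most $N_0$ nonzero entries, then
\begin{equation}\label{eq:lip}
\Rad(V)\le C\delta\sqrt{N_0M}.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $b=0$, $g_e(0)=0$ and $\Phi(0)=0$.
The projection of $\Gamma$ to the coordinates in $e$ is a connected grid with at most $2^dM$ points.
Round $g_e$ on it down to a multiple of $t\delta/(4|H|)$.
Given the rounded value at a neighbor, there are at most $C/t$ possible values.
So there are at most $(C/t)^{CM}$ joint roundings.

Every $k_j$ is at most $M$, so $|f|\le2M\delta$ on $\Gamma$.
The $1$-Lipschitz functions on $[-2M\delta,2M\delta]$ that vanish at $0$ have a $(t\delta/4)$-net of size $e^{CM/t}$.
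Two pairs $(\Phi,f)$ with the same roundings and the same net point give compositions within $t\delta$ of each other on $\Gamma$.
This proves the first bound.

For the second, use the first at accuracy $\delta$ on the cubic grid with $k=\lceil2/t\rceil$.
Every point of $\cX$ is within $\delta\le t/4$ of that grid, and all members of $\cG$ are $1$-Lipschitz.

Finally, $\|Tu\|_\infty\le2^d\max_\Gamma|u|$, and the entries of vectors in $T\cG$ are bounded by $2^d\delta$.
Hence \eqref{eq:lip} follows from \eqref{eq:dudley} and $\int_0^1t^{-1/2}\,dt<\infty$.
\end{proof}

\section{Core result I}\label{sec:I}

We prove the two halves of Theorem~\ref{thm:main} separately.

\subsection{Every shift is detected}

\begin{proof}[Proof of property \textup{(a)} in Theorem~\ref{thm:main}]
\emph{The hinge loss.}
Apply Lemma~\ref{lem:powers} with the cover $H$.
Since $v^p=\Psi_p(v)$, inequality \eqref{eq:hinge} gives
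\begin{equation}\label{eq:mixed}
\|a\|_e\le C\delta^{-1}D_\sigma\qquad\text{for every }e\in H.
\end{equation}
Take $|e|=r$ in \eqref{eq:CS}.
Then $A(\delta)\le C\delta^{-s_1}D_\sigma$, and Lemma~\ref{lem:scales} applies.

\emph{The class $\cL_m$.}
The losses $u\mapsto c\,\delta^m\Psi_p(u/\delta)$ and $u\mapsto c\,\Psi_p(u)$ both belong to $\cL_m$.
Evaluate them at the predictor $\delta v$ of Lemma~\ref{lem:powers}.
With \eqref{eq:CS}, this gives
\[
A(\delta)\le C\delta^{-\min\{m,|\cE|\}-(d-|e|)/2}D_m
\]
for every cover $\cE$ and every $e\in\cE$.
Use first the cover $H$ with its largest member, and then a cover attaining $s_\infty$ with its largest member.
The better of the two bounds gives $A(\delta)\le C\delta^{-s_m}D_m$.
Lemma~\ref{lem:scales} applies again.

\emph{One smooth loss.}
Take a cover attaining $s_\infty$, with $p\ge2$ members and largest member $e$.
Put $\beta=(d-|e|)/2\in[\frac12,\frac d2]$, so that $s_\infty=p+\beta$.
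A nonaffine function with bounded derivative is not a polynomial.
Thus $\ell^{(p)}(b)\ne0$ for some $b$.

Fix distinct $\theta_1,\dots,\theta_{p+d}\in(0,1]$.
A Vandermonde system gives numbers $\alpha_q$ with
\[
\sum_q\alpha_q\theta_q^j=\mathbf 1_{\{j=p\}}\,\frac{p!}{\ell^{(p)}(b)}\qquad(0\le j<p+d).
\]
By Taylor's theorem,
\[
\Bigl|u^p-\sum_q\alpha_q\ell(b+\theta_qu)\Bigr|\le C|u|^{p+d}.
\]
For $\delta\ge\delta_0$, take $v$ from Lemma~\ref{lem:powers} and substitute $u=tv$, where $t=\sqrt{\delta\delta_0}\le\delta$.
Each $b+\theta_qtv$ lies in $\cF$.
Hence $|\int v^p\,d\mu|\le C(t^{-p}D_\ell+t^d)$, and
\[
\delta A(\delta)\le C\delta^{1-\beta-p/2}\delta_0^{-p/2}D_\ell+C\delta^{1-\beta+d/2}\delta_0^{d/2}.
\]
The first exponent of $\delta$ is at most $-\frac12$. The second is at least $1$.
Summing over $\delta_0\le\delta\le1$ and using $d\ge2$ gives \eqref{eq:criterion} with $s=s_\infty$.
\end{proof}

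\subsection{Shifts that attain the bound}

\begin{proposition}[Random checkerboards]\label{prop:random}
On a cubic grid, $\E\,D_m(P_\xi,Q_\xi)\le C\delta^{s_m}$.
\end{proposition}

\begin{proof}
Here $N=k^d$, $M=k^r$ and $\delta=1/(2k)$.
By \eqref{eq:board}, we must show that the vectors $T(\ell\circ f)$, with $\ell\in\cL_m$ and $f\in\cF$, have Rademacher average at most $CN\delta^{s_m}$.

\emph{Smoothing the loss.}
Fix a smooth, compactly supported kernel with integral $1$ and vanishing moments of orders $1,\dots,m$.
Let $\tilde\ell$ be the convolution of $\ell$ with this kernel at scale $\delta$.
Taylor's theorem and differentiation of the kernel give
\[
\Lip(\ell-\tilde\ell)\le C\delta^{m-1},\qquad
\|\tilde\ell^{(p)}\|_\infty\le C\delta^{-\max\{p-m,0\}}\quad(1\le p\le d+1).
\]
By \eqref{eq:lip}, the remainder $\ell-\tilde\ell$ contributes at most
\begin{equation}\label{eq:rough}
C\delta^m\sqrt{Nk^r}\le CN\delta^{m+(d-r)/2}\le CN\delta^{s_m}.
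\end{equation}

\emph{Expansion over covers.}
For $y\in[0,1]^d$, put
\[
f_y(x)=\sum_{\omega\in\{0,1\}^d}\Bigl(\prod_jy_j^{\omega_j}(1-y_j)^{1-\omega_j}\Bigr)f(x+\delta\omega),
\qquad F_i(y)=f_y(2\delta i).
\]
The function $f_y$ is an average of translates of $f$, so $f_y\in\cF$.
The function $F_i$ interpolates $f$ multilinearly on block $i$.
The fundamental theorem of calculus and the chain rule give
\[
T(\tilde\ell\circ f)_i=\int_{[0,1]^d}\ \sum_{\{B_1,\dots,B_p\}}\tilde\ell^{(p)}\bigl(F_i(y)\bigr)\prod_{l=1}^p\partial_{B_l}F_i(y)\,dy.
\]
The sum runs over the partitions of $[d]$, and $\partial_B=\prod_{j\in B}\partial/\partial y_j$.

A component $g_e$ contributes to $\partial_BF_i$ only if $B\subseteq e$.
Its contribution depends on $i$ only through $i_e$, and is bounded by $2^d\delta$.
Expand each factor over $e$.
For fixed $y$, the integrand becomes a sum of boundedly many vectors of the form
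\begin{equation}\label{eq:term}
\Bigl((2^d\delta)^p\,\tilde\ell^{(p)}\bigl(f_y(2\delta i)\bigr)\prod_{l=1}^ph_l(i_{e_l})\Bigr)_i,\qquad |h_l|\le1.
\end{equation}
Since $B_l\subseteq e_l$, the family $\cE=\{e_1,\dots,e_p\}$ is a cover with $|\cE|\le p\le d$.
It suffices to fix $e_1,\dots,e_p$ and bound the Rademacher average of all vectors \eqref{eq:term}.
In doing so we let $\ell\in\cL_m$, $f_y\in\cF$ and the arrays $h_l$ vary freely.

Rounding the entries of the $h_l$ shows that their products have entropy at most $Ck^{r(\cE)}/t$ at accuracy $t\le1$.
For a product of uniformly bounded classes, entropies add, up to a constant change of accuracy.

\emph{Terms with $p\ge m$.}
The function $\Phi=\delta^{p-m}\tilde\ell^{(p)}$ is bounded by $C$ and is $(C/\delta)$-Lipschitz.
So $\Phi\circ f_y$ is a bounded constant plus a member of $(C/\delta)\cG$.
By \eqref{eq:entropy}, these functions have entropy at most $Ck^r/t$ on $\Gamma$.
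Then \eqref{eq:dudley} gives the bound \eqref{eq:rough} again.

\emph{Terms with $p<m$.}
Now $\Phi=\tilde\ell^{(p)}$ is bounded by $C$ and is $C$-Lipschitz.
By \eqref{eq:entropy}, the entropy of the functions $\Phi\circ f_y$ on $\Gamma$ is at most $Ck^r\delta/t$ for $t\le\delta$, and at most $Ct^{-r}$ for $\delta\le t\le1$.
Their entropy integral is at most $C(k^{r/2-1}+\log 2k)$.
Since $\log2k\le Ck^{r(\cE)/2}$, inequality \eqref{eq:dudley} bounds the contribution by
\[
C\delta^p\sqrt N\bigl(k^{r(\cE)/2}+k^{r/2-1}\bigr)
\le CN\bigl(\delta^{p+(d-r(\cE))/2}+\delta^{p+1+(d-r)/2}\bigr).
\]
The first exponent is at least $s_\infty$ because $\cE$ is a cover.
The second is at least $s_\infty$ because $\cE$ together with a largest member of $H$ is a cover.
As $s_\infty\ge s_m$, the proof is complete.
\end{proof}

\begin{proof}[Proof of property \textup{(b)} in Theorem~\ref{thm:main}]
Proposition~\ref{prop:random} and Lemma~\ref{lem:density} settle (i).
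For (ii), use $D_\sigma\le D_1$.
For (iii), use $D_\ell\le CD_d$.
A largest member of $H$ extends to a cover with at most $d$ members, so $s_d=s_\infty$.
\end{proof}

\subsection{Superpositions with a certified budget}

\begin{corollary}[Sharp approximation rate]\label{cor:approx}
Let $\mathcal S_K$ consist of all finite sums $b+\sum_q\alpha_q\,\ell_q\circ f_q$ with $\ell_q\in\cL_m$, $f_q\in\cF$ and $\sum_q|\alpha_q|\le K$.
For $K\ge1$,
\[
cK^{-1/(s_m-1)}\le\sup_{\Lip(u)\le1}\ \inf_{h\in\mathcal S_K}\|u-h\|_{C(\cX)}\le CK^{-1/(s_m-1)}.
\]
\end{corollary}

\begin{proof}
By Hahn--Banach, the distance from $u$ to the convex set $\mathcal S_K$ is the supremum of $\int u\,d\nu-\sup_{h\in\mathcal S_K}\int h\,d\nu$ over signed measures of norm at most $1$.
Constants are free, so only measures of total mass zero matter.
These are exactly the measures $(Q-P)/2$.
The middle quantity therefore equals $\frac12\sup_{P,Q}(W_1-KD_m)$.
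Property (a) gives the upper bound.
Property (b), with $\rho$ a small multiple of $K^{-1/(s_m-1)}$, gives the lower bound.
\end{proof}

For additive models and $m=1$, these sums have Kolmogorov's form $\sum_q\Phi_q(\sum_jg_{qj}(x_j))$ \cite{Kolm}, with any number of terms.
The exact rate is then $K^{-2/(d-1)}$.
Random signs were used for related lower bounds on norm-constrained ReLU networks in \cite{JWY}.

\section{Core result II}\label{sec:II}

A monotone predictor crosses the kink of the hinge in a thin set of cells.
This accounts for the additional $\frac12$ in Theorem~\ref{thm:mon}.

\subsection{Few blocks meet the kink}

\begin{proof}[Proof of property \textup{(b)} and of the bound for convex losses]
Take a cubic grid and $f\in\cF^\mon$.
Since $Tf=0$, the entry $T(\sigma\circ f)_i$ vanishes unless $f$ takes both a negative and a positive value on block $i$.
Suppose that $f$ is nondecreasing in every coordinate.
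On such a block, $f$ is negative at the least corner and positive at the greatest corner.
Each diagonal $i+\mathbb Z(1,\dots,1)$ therefore contains at most one such block.
There are at most $dk^{d-1}$ diagonals.
Reflection gives the same count for the other orientations.

Apply \eqref{eq:lip} with $N_0=dk^{d-1}$. By \eqref{eq:board},
\[
\E\,D_\sigma^\mon(P_\xi,Q_\xi)\le Ck^{-d}\delta\sqrt{k^{d-1}k^r}\le C\delta^{s_1+1/2}.
\]
Lemma~\ref{lem:density} gives (b).

On a bounded interval $[b_0,b_1]$, a convex $1$-Lipschitz loss has the form
\[
\ell(u)=\ell(b_0)+\ell'(b_0+)\sigma(u-b_0)+\int_{(b_0,b_1]}\sigma(u-b)\,\ell''(db).
\]
The hinge coefficients have total mass at most $3$.
Hence $D^\mon_\ell\le3D_\sigma^\mon$.
\end{proof}

\subsection{Detection one slab at a time}

\begin{proof}[Proof of property \textup{(a)}]
Fix a dyadic $\delta$ and a member $e\in H$ with $|e|=r$.
Put $\Lambda=2d+3$.
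Partition the indices $\{0,\dots,1/\delta\}^d$ into the sets
\[
J=\Bigl\{i:\ i\equiv\alpha\ (\mathrm{mod}\ \Lambda),\ \sum_ji_j=q\Bigr\},
\qquad\alpha\in\{0,\dots,\Lambda-1\}^d,\ q\in\mathbb Z.
\]
At most $C/\delta$ of them are nonempty. Fix one that is.

Apply Lemma~\ref{lem:signs} to $a\mathbf 1_J$.
The residue class is a product set, so
\[
\sum_{i\equiv\alpha}\varepsilon(i)\phi_i=h_1\cdots h_p,\qquad p=d-r+1.
\]
There is one factor for $e$ and one for each other coordinate.
Each factor is bounded by $1$ and has partial derivatives bounded by $2/\delta$.
For $\eta\in\{\pm1\}^p$ and $\theta=1/(2d)$, define
\[
v_\eta(x)=\frac1\delta\sum_jx_j-q+\theta\sum_l\eta_lh_l(x).
\]
Each coordinate occurs in only one factor.
Thus $v_\eta$ is nondecreasing in every coordinate, and $\delta v_\eta/(2d)\in\cF^\mon$.
We claim that
\begin{equation}\label{eq:slab}
\sum_\eta\eta_1\cdots\eta_p\,\Psi_p(v_\eta)=2^pp!\,\theta^p\sum_{i\in J}\varepsilon(i)\phi_i.
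\end{equation}

The functions $\phi_i$ with $i\equiv\alpha$ have disjoint supports.
If all of them vanish at $x$, then some $h_l(x)$ is zero, and both sides of \eqref{eq:slab} vanish.
Otherwise exactly one of them, say $\phi_i$, is positive at $x$. Then
\[
\Bigl|v_\eta(x)-\Bigl(\sum_ji_j-q\Bigr)\Bigr|\le d+1.
\]
If $i\in J$, then $\Psi_p(v_\eta(x))=v_\eta(x)^p$, and \eqref{eq:slab} is \eqref{eq:polar}.
If $i\notin J$, then $\sum_ji_j-q$ is a nonzero multiple of $\Lambda$.
In that case $|v_\eta(x)|\ge d+2$, and both sides vanish.
The claim follows.

Integrate \eqref{eq:slab} and use the monotone form of \eqref{eq:hinge}.
This gives $\|a\mathbf 1_J\|_e\le C\delta^{-1}D_\sigma^\mon$.
An $e$-fiber of $J$ has at most $(1+1/\delta)^{d-r-1}$ points.
Apply Cauchy--Schwarz on the fibers and sum over $J$:
\[
A(\delta)\le C\delta^{-1}\cdot\delta^{-(d-r-1)/2}\cdot\delta^{-1}D_\sigma^\mon=C\delta^{-s_1-1/2}D_\sigma^\mon.
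\]
Lemma~\ref{lem:scales} completes the proof of Theorem~\ref{thm:mon}.
\end{proof}

\section{Core result III}\label{sec:III}

A sample need not fill a cubic grid.
What matters is the size of its projections.

\subsection{Sparse arrays and fractional covers}

We use the fractional form of Shearer's inequality \cite{AGM}.
Let $S\subset\mathbb Z^d$ be finite, and let $\pi_eS$ be its projection to the coordinates in $e$.
If $w_e\ge0$ and $\sum_{e\ni j}w_e\ge1$ for all $j$, then
\begin{equation}\label{eq:shearer}
|S|\le\prod_{e\in H}|\pi_eS|^{w_e}.
\end{equation}
The next lemma is a form of Blei's fractional mixed-norm inequality \cite{Blei}.

\begin{lemma}[Removing small fibers]\label{lem:peel}
For every finite set $S$ of indices, $\sum_{i\in S}|a_i|\le|S|^\gamma\sum_{e\in H}\|a\|_e$.
\end{lemma}

\begin{proof}
By \eqref{eq:shearer}, each nonempty $S'\subseteq S$ has a projection with $|\pi_eS'|\ge|S'|^{1/\tau}$.
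So $S'$ has a nonempty $e$-fiber with at most $|S'|^{1-1/\tau}\le|S|^{2\gamma}$ points.
Starting from $S$, remove such fibers until nothing remains.
No pair $(e,i_e)$ is used twice.
Apply Cauchy--Schwarz to each removed fiber and add the results.
\end{proof}

\subsection{Empirical radii: matching exponents}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
(i) At scale $\delta$, let $S=\{i:\int\phi_i\,dP>0\}$. Then $|S|\le2^dn$.
We have $a_i\ge0$ outside $S$, and $\sum_ia_i=0$.
Hence $A(\delta)\le2\sum_{i\in S}|a_i|$.
Lemma~\ref{lem:peel} and \eqref{eq:mixed} give
\[
\delta A(\delta)\le Cn^\gamma D_\sigma\qquad\text{at every scale.}
\]
Apply \eqref{eq:scales} to an optimal potential, with $\delta_1=1$ and $W/8<\delta_0\le W/4$.
The sum has at most $C\log(2/W)$ terms, and $2\delta_0\le W/2$.

(ii) Assume $W>0$, and replace the metric by $\min\{\|x-y\|_\infty,nW\}$.
For either metric, some optimal plan is a matching of the $n$ points.
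A matching that uses a truncated distance costs at least $W$.
Any other matching has its original cost.
Thus the optimal cost is still $W$.
Duality for the truncated metric gives a $1$-Lipschitz $u$ with $\int u\,d\mu=W$ and $|u|\le\min\{1,nW\}$.
Repeat (i), with $\delta_1$ the least dyadic number that is at least $\min\{1,nW\}$.
Only $C\log(2n)$ scales remain.

(iii) Since $W_1\ge D_1$, we may assume $n_0:=n/2^{d-1}\ge1$.
Linear programming duality gives numbers $z_j\ge0$ with $\sum_jz_j=\tau$ and $\sum_{j\in e}z_j\le1$ for all $e\in H$.
Take the grid with $k_j=\lfloor n_0^{z_j/\tau}\rfloor$. Then
\[
2^{-d}n_0\le N\le n_0,\qquad M\le n_0^{1/\tau}.
\]
By \eqref{eq:board} and \eqref{eq:lip}, some $\xi$ satisfies
\[
D_1(P_\xi,Q_\xi)\le C\delta\sqrt{M/N}\le Cn^{-\gamma}W_1(P_\xi,Q_\xi).
\]
Each measure has $2^{d-1}N\le n$ atoms.
Add common points to both samples until each has $n$ points.
This multiplies $D_1$ and $W_1$ by the same positive factor.
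\end{proof}

\begin{remark}[Estimating the least radius]
The second bound in \eqref{eq:entropy} and routine chaining control $\E D_1(P,\hat P_n)$ for an i.i.d.\ sample.
The bound is $Cn^{-1/2}$ for $r=1$, $Cn^{-1/2}\log(2n)$ for $r=2$, and $Cn^{-1/r}$ for $r\ge3$.
Thus the least radius can be estimated with an exponent that does not involve $d$.
\end{remark}

\section{Failure modes and a barrier}\label{sec:failure}

\subsection{A gap under covariate shift}

In \cite[Lemma 3.8]{GGRB}, the transport bound is asserted whenever the conditional law of the label is preserved.
The proof compares the conditional risks at $x$ and $x'$ using the label law at $x$ for both.
That step fails in general.

Take $f\equiv0$, the loss $\min\{1,|u-y|\}$, and $Y=\mathbf 1\{x_1>\frac12\}$.
Moving a point mass across $x_1=\frac12$ changes the risk from $0$ to $1$, although $\Lip(f)=0$.
Under (A1), inequality \eqref{eq:source} is valid.
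With a single label, our extremal pairs also satisfy the covariate-shift assumption of \cite{GGRB}.

\subsection{Classes with no finite exponent}

\begin{proposition}[Exactly invisible shifts]
Let $P,Q$ be uniform on the even and the odd vertices of $\{0,1\}^d$, so that $W_1(P,Q)=1$.
Then $\risk_Q(f)=\risk_P(f)$ in each of the following cases:
\begin{enumerate}
\item[(i)] $f$ is additive with fewer than $d$ nonzero components, and $\ell$ is arbitrary;
\item[(ii)] $f\in\cF$, and $\ell$ is a polynomial whose degree is less than the size of every cover.
\end{enumerate}
\end{proposition}

\begin{proof}
In both cases $\ell\circ f$ is a sum of functions that each omit a coordinate.
Flipping the omitted coordinate preserves that function and exchanges $P$ and $Q$.
\end{proof}

Case (i) is the sparse class of \cite{GGRB}.
Case (ii) includes additive models with the squared loss when $d\ge3$.

\section{Worked examples}\label{sec:ex}

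\subsection{Example: an explicit shift in the plane}

\begin{example}[A Hadamard checkerboard]
Take additive models with $d=2$.
On a cubic grid, let $\xi$ be a $k\times k$ Hadamard matrix.
Then $P_\xi,Q_\xi$ have $2k^2$ atoms each, and
\[
D_\sigma(P_\xi,Q_\xi)\le\frac{W_1(P_\xi,Q_\xi)}{\pi\sqrt k}.
\]
For $k=1024$, the transport radius is more than $100$ times the least hinge radius.
\end{example}

\begin{proof}
Since $Tf=0$, we have $T(\sigma\circ f)=\frac12T|f|$.
Recall that $|u|=\frac2\pi\int_0^\infty(1-\cos tu)\,t^{-2}\,dt$.
The matrix $T(\exp(\mathrm itf))$ has rank at most one.
Its entries are bounded by $\min\{4,t^2\delta^2/4\}$, because $\Lip(g_1)\Lip(g_2)\le\frac14$.
The spectral norm of $\xi$ is $\sqrt k$. Therefore
\[
|\langle\xi,T(\sigma\circ f)\rangle|\le\frac{k^{3/2}}\pi\int_0^\infty\min\{4,t^2\delta^2/4\}\,\frac{dt}{t^2}=\frac{2\delta k^{3/2}}\pi.
\]
Divide by $2k^2$, as in \eqref{eq:board}.
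\end{proof}

\subsection{Example: three interaction structures}

\begin{example}[Exponents from the structure]
For $d\ge3$, the theorems give the following values.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|cccc}
H&\text{hinge}&\text{monotone hinge}&\text{logistic}&\gamma\\\hline
\text{singletons}&\frac{d+1}2&\frac{d+2}2&\frac{3d-1}2&\frac{d-1}{2d}\\
\text{pairs }\{1,j\},\ j\ne1&\frac d2&\frac{d+1}2&\frac{3d-4}2&\frac{d-2}{2d-2}\\
\text{all pairs}&\frac d2&\frac{d+1}2&\lceil\frac d2\rceil+\frac{d-2}2&\frac{d-2}{2d}
\end{array}
\]
The last two structures have the same hinge exponent.
For $d\ge4$, both the logistic exponent and the sample exponent distinguish them.
\end{example}

\section{Conclusion}

The transport certificate for a structured model can be improved by a power of the radius, and that power is now known exactly.
The largest interaction determines it for the hinge loss.
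Edge covers determine it for smooth losses.
Monotonicity adds one half to the hinge exponent.
On finite samples, the fractional edge-cover number determines the exponent of the largest possible gain.

Three points are not settled here.
We have not removed the logarithms in Theorem~\ref{thm:sample}.
We have not optimized the dependence of the constants on $d$.
We give no efficient algorithm for computing the least radius.

\end{document}
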